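\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,booktabs,enumitem,natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sh}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\title{Deconvolution in unlinked linear models of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the unlinked linear model, covariates and responses come as two samples that cannot be paired. Balabdaoui, Di Noia and Durot showed that the distribution of the latent linear predictor can still be recovered at the parametric rate, provided that the dimension $d$ is fixed and a Hessian is non-singular. We determine what happens without these two conditions, for covariates with i.i.d.\ non-Gaussian coordinates and with no sparsity assumption. For continuous covariates, including all bounded ones with a density, the minimax Wasserstein risk under Gaussian noise is $\exp\{-\Theta(d^{-1}\log n+\sqrt{\log n})\}$, simultaneously in $n$ and $d$. It therefore decreases faster than every power of $\log n$, however large $d$ is, whereas classical deconvolution has the rate $(\log n)^{-1/2}$. For lattice covariates, such as binary ones, the dimension-free rate is $(\log n)^{-3/2}$, up to powers of $\log\log n$. The latter is also the rate for the sorted absolute coefficients. A single estimator attains these bounds for every known noise distribution. The main tool is a dimension-free stability inequality for linear forms in i.i.d.\ variables.
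\end{abstract}

\section{Introduction}
\subsection{Background and contributions}
In unlinked regression, one observes a sample of covariates and a sample of responses, and does not know which response, if any, belongs to which covariate. The regression function must then be learned by comparing two marginal distributions. For a monotone regression function, this is essentially as hard as deconvolution \citep{RW,BDD21}. The linear model was studied by \citet{AB}, and its identifiability by \citet{BSS}. High-dimensional results are available in the related setting where the two samples are linked by a hidden permutation and the noise is small; see \citet{GWX}.

Deconvolution is the problem of estimating the distribution of $Z$ from copies of $Z+\epsilon$. Its rates are governed by the smoothness of the noise \citep{CH,Fan}. With Gaussian noise, the minimax rate in the Wasserstein distance $W_1$ is $(\log n)^{-1/2}$, even if $Z$ is sub-Gaussian \citep{DM,WY}.

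\citet{BDD} discovered that this slow rate disappears when $Z=\beta_0^\top X$ and an unlinked sample of $X$ is available. They estimate the distribution of $Z$ at the rate $n^{-1/2}$, however smooth the noise is. Their theorem concerns a fixed dimension and a fixed $\beta_0$. It requires the Hessian of a least squares criterion to be non-singular, and its proof starts by estimating the coefficients at the rate $n^{-1/2}$. When $X$ has i.i.d.\ coordinates, that Hessian is singular as soon as two coefficients coincide, and in high dimension many coefficients necessarily come close to each other. Their result thus leaves a basic question open. Is deconvolution easier only because few parameters are unknown, or does the linear structure help in every dimension?

We answer this question for covariates with i.i.d.\ coordinates of unknown distribution. The structure helps in every dimension, and the size of the gain is decided by the characteristic function of the covariates. Table~\ref{tab} gives the rates for $d\ge\log n$, and Theorem~\ref{th:rates} describes the dependence on $d$. The upper bounds require nothing of the noise except that its distribution be known. The last line of the table explains why a new argument is needed. For continuous covariates, the distribution of $\beta_0^\top X$ can be estimated far more accurately than $\beta_0$, even up to signs and permutations.

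\begin{table}[ht]
\centering
\caption{Minimax rates for $d\ge\log n$ and Gaussian noise. The assumptions are given in Theorems~\ref{th:shell} and~\ref{th:coef}.}\label{tab}
\begin{tabular}{lll}
\toprule
Target & Covariates & Rate\\
\midrule
Distribution of $Z$ & none (classical deconvolution) & $(\log n)^{-1/2}$\\
Distribution of $\beta_0^\top X$ & lattice (Rademacher, Poisson) & $(\log n)^{-3/2+o(1)}$\\
 & ordinary smooth (Gamma, Laplace) & $\exp\{-\Theta(\sqrt{\log n})\}$\\
 & supersmooth (logistic) & $n^{-\Theta(1/\log\log n)}$\\
Sorted $|\beta_{0,j}|$, sup-norm & all five examples & $(\log n)^{-3/2+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

Our starting point is a theorem of \citet{Mar}, whose relevance to unlinked regression was pointed out by \citet{BSS}. It says that two identically distributed linear forms in i.i.d.\ non-Gaussian variables with all moments have the same coefficients, up to signs and order. Its proof rests on the fact that the cumulants of a linear form are multiples of the power sums of its coefficients. \citet{AAPS} used this fact to bound the Wasserstein distance to a fixed form with finitely many terms, with constants that depend on that form. Theorem~\ref{th:stab} below is uniform in both forms and in the number of terms. Its closest analogue is for sums of Bernoulli variables, where matching power sums of the success probabilities gives exponential closeness \citep{Roos,DP}. There the support is a fixed lattice, whereas here the coefficients may live on arbitrarily many scales. Moment equations were used in shuffled regression by \citet{APZ}. Our lower bounds use the familiar device of matching moments, as in \citet{KV} and \citet{WY}.

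\subsection{The setting}
Let $X\in\RR^d$ have i.i.d.\ coordinates, distributed as a random variable $\xi$ with distribution $\nu$. Throughout, $\EE\xi=0$, $\EE\xi^2=1$, and $\EE e^{s|\xi|}<\infty$ for some $s>0$. Let
\[
Y=\beta_0^\top X+\epsilon,\qquad \|\beta_0\|\le1,
\]
where $\epsilon$ is independent of $X$ and $\|\cdot\|$ is the Euclidean norm. The constraint on $\beta_0$ only bounds the variance of the predictor. The distribution of $\epsilon$ is known, while $\nu$ and $\beta_0$ are not. We observe a sample $\mathcal X_n$ of $n$ i.i.d.\ copies of $X$ and a sample $\mathcal Y_n$ of $n$ i.i.d.\ copies of $Y$. The dependence between the two samples is arbitrary, and $d$ may be any function of $n$. The target is the distribution $\mu_0$ of $\beta_0^\top X$.

Correlated covariates $AX$, for any matrix $A$, lead to the same linear forms. The upper bounds on $W_1$ therefore cover them when $\nu$ is known or can be sampled. Some homogeneity is needed: if the coordinates could have unrelated distributions, then coordinate vectors $\beta_0$ would give back classical deconvolution as $d\to\infty$.

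\subsection{Notation}
We write $\varphi$ and $\kappa_m$ for the characteristic function and the $m$-th cumulant of $\nu$. For $\beta\in\RR^d$, the distribution of $\beta^\top X$ is $\mu_\beta$, and its characteristic function is $\varphi_\beta(t)=\prod_j\varphi(\beta_jt)$. The distance $W_1(\mu,\mu')$ is the infimum of $\EE|Z-Z'|$ over all couplings of $Z\sim\mu$ and $Z'\sim\mu'$, and $W_2$ is its quadratic analogue. With $|\beta|_{(1)}\ge|\beta|_{(2)}\ge\cdots$ the sorted absolute entries of $\beta$, we put
\[
\ell(\beta,\beta')=\max_j\big||\beta|_{(j)}-|\beta'|_{(j)}\big|.
\]
We use two parameter sets, $\BB_d=\{\|\beta\|\le1\}$ and $\Sh_d=\{1/2\le\|\beta\|\le1\}$.

The distribution $\nu$ is \emph{lattice} if it is supported on a set $x_0+h\ZZ$. It satisfies \emph{Cram\'er's condition} if $\limsup_{|t|\to\infty}|\varphi(t)|<1$, which is the case whenever it has an absolutely continuous component.

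Let $\varphi^\epsilon$ be the characteristic function of the noise. By continuity, there is $t_0\in(0,1]$ such that $|\varphi^\epsilon|\ge1/2$ on $[-t_0,t_0]$. The letters $c,C,n_0$ denote positive constants that may change from line to line. They depend only on $\nu$ and $t_0$ and, in lower bounds, on the noise distribution. \emph{They never depend on $d$, $n$ or the coefficients.} The symbol $\asymp$ means equality up to such constants.

\subsection{Organization of the paper}
Section~\ref{sec:main} states the stability inequality and derives the minimax rates for the distribution, the coefficients and the density. Section~\ref{sec:ex} checks the assumptions for standard covariate distributions. The proofs are in Section~\ref{sec:proofs}.

\section{Main results}\label{sec:main}
\subsection{Stability of deconvolution in arbitrary dimension}
The $m$-th cumulant of $\mu_\beta$ is $\kappa_m\sum_j\beta_j^m$, so we need enough of the $\kappa_m$ to be non-zero. We use one of the following conditions.
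\begin{enumerate}
\item[(A)] There are $q\ge1$ and $\rho\in(0,1]$ such that any $q$ consecutive even integers $m\ge2$ include one with $|\kappa_m|\ge\rho^mm!$. Unless $\nu$ is symmetric, the same holds for the odd integers $m\ge3$.
\item[(B)] There is $\rho\in(0,1]$ such that $|\kappa_m|\ge\rho^m$ for every even $m\ge2$ and, unless $\nu$ is symmetric, for every odd $m\ge3$.
\end{enumerate}
Condition (B) is discussed in Section~\ref{sec:ex}. For light-tailed covariates, (A) only excludes the Gaussian distribution, for which $\mu_\beta$ depends on the single parameter $\|\beta\|$.

\begin{lemma}\label{lem:A}
If $\nu$ is not Gaussian and $\varphi$ extends to a meromorphic function of order less than $3$, then {\rm(A)} holds. In particular, {\rm(A)} holds for every sub-Gaussian $\nu$ that is not Gaussian.
\end{lemma}

The responses always carry information about $\varphi_{\beta_0}$ on $[-t_0,t_0]$. Our first theorem says how far this information can be extrapolated.

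\begin{theorem}\label{th:stab}
Let $d\ge1$, $L\ge3$ and $\beta,\beta'\in\BB_d$, and suppose that $|\varphi_\beta-\varphi_{\beta'}|\le e^{-L}$ on $[-t_0,t_0]$.
\begin{enumerate}
\item Under {\rm(A)} and Cram\'er's condition, $W_1(\mu_\beta,\mu_{\beta'})\le Ce^{-c\sqrt L}$, and
\begin{equation}\label{eq:extra}
|\varphi_\beta(t)-\varphi_{\beta'}(t)|\le C\exp\Big(-\frac{cL}{\log(L+|t|)}\Big)\qquad\text{for all }t\in\RR.
\end{equation}
\item Under {\rm(B)}, $\ell(\beta,\beta')\le CL^{-3/2}\log^4L$. If moreover $\nu$ is lattice, then $W_1(\mu_\beta,\mu_{\beta'})\le CL^{-3/2}\log^3L$.
\item Under {\rm(A)} or {\rm(B)}, $W_1(\mu_\beta,\mu_{\beta'})\le Cd^{3/2}e^{-cL/d}$.
\end{enumerate}
\end{theorem}

The mechanism behind \eqref{eq:extra} is a dichotomy at each frequency $t$. If many coefficients exceed $1/t$, then $\varphi_\beta(t)$ is exponentially small and need not be recovered. If few do, they can be separated from the others by using few power sums. In the lattice case the first alternative fails. One then balances the number of coefficients above a level $R/t$, which is at most $t^2/R^2$, against the number $R$ of periods of $|\varphi|$ below that level. This gives $R=t^{2/3}$, and hence the exponent $3/2$.

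\subsection{Minimax rates for distributional deconvolution}
Let $\xi_1,\dots,\xi_n$ be the first coordinates of the vectors in $\mathcal X_n$, with average $\bar\xi$. Let $\widehat\nu$ be the empirical distribution of the $\xi_i-\bar\xi$, and $\widehat\varphi$ its characteristic function. With $\widehat\varphi^Y$ the empirical characteristic function of $\mathcal Y_n$, choose measurably
\begin{equation}\label{eq:est}
\widehat\beta_n\in\arg\min_{\beta\in\BB_d}\int_{-t_0}^{t_0}\Big|\widehat\varphi^Y(t)-\varphi^\epsilon(t)\prod_{j=1}^d\widehat\varphi(\beta_jt)\Big|^2dt.
\end{equation}
This is a Fourier version of the deconvolution least squares estimator of \citet{AB}. Our estimator $\widehat\mu_n$ of $\mu_0$ is the distribution, given the data, of $\widehat\beta_n^\top X^*$ with $X^*\sim\widehat\nu^{\otimes d}$.

Let $R_{n,d}$ be the supremum of $\EE W_1(\widehat\mu_n,\mu_0)$ over $\beta_0\in\BB_d$ and over all forms of dependence between the two samples. Let
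\[
R^*_{n,d}=\inf_{\widetilde\mu}\sup_{\beta_0\in\BB_d}\EE W_1(\widetilde\mu,\mu_0)
\]
be the minimax risk when the samples are independent and $\nu$ is known. Clearly $R^*_{n,d}\le R_{n,d}$. For the lower bounds we assume that the noise is supersmooth, in the following sense.
\begin{enumerate}
\item[(N)] The noise has a smooth density $f_\epsilon$, and for some $\gamma\in(0,2]$ we have $\|f_\epsilon^{(k)}\|_{L^1}\le(Ck)^{k/\gamma}$ for all $k\ge1$.
\end{enumerate}
Gaussian noise satisfies (N) with $\gamma=2$, and Cauchy noise with $\gamma=1$.

\begin{theorem}\label{th:rates}
Let $n\ge n_0$ and $d\ge1$. The upper bounds below hold for every noise distribution, and the lower bounds hold under {\rm(N)}.
\begin{enumerate}
\item Under {\rm(A)} and Cram\'er's condition,
\[
\exp\Big\{-C\Big(\frac{\log n}d+\sqrt{\log n}\Big)\Big\}\le R^*_{n,d}\le R_{n,d}\le\exp\Big\{-c\Big(\frac{\log n}d+\sqrt{\log n}\Big)\Big\}.
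\]
\item If $\nu$ is lattice and satisfies {\rm(B)}, the same bounds hold with $\log\log n$ in place of $\sqrt{\log n}$. Moreover,
\begin{equation}\label{eq:lat}
\frac c{(\log n)^{3/2}}\le R^*_{n,d}\le R_{n,d}\le\frac{C(\log\log n)^3}{(\log n)^{3/2}},
\end{equation}
where the first inequality is for Gaussian noise and $d\ge\log n$.
\end{enumerate}
\end{theorem}

Thus the minimax rate is polynomial exactly when $d$ stays bounded. For continuous covariates, the order of its logarithm stops changing at $d\asymp\sqrt{\log n}$. No smoothness of $\mu_0$ is involved, since $\mu_0$ may even have atoms. For fixed $d$, the proof gives $R^*_{n,d}\ge e^{-Cd}n^{-1/d}$. Hence the pointwise parametric rate of \citet{BDD} cannot hold uniformly on $\BB_d$ when $d\ge3$.

The next theorem shows that these rates are not caused by weak signals, and that smoother covariates bring a further gain.

\begin{theorem}\label{th:shell}
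Replace $\BB_d$ by $\Sh_d$ in \eqref{eq:est} and in the two risks. Let the noise be Gaussian, $n\ge n_0$ and $d\ge\log n$.
\begin{enumerate}
\item If $\nu$ is lattice and satisfies {\rm(B)}, then \eqref{eq:lat} holds.
\item If {\rm(A)} holds and $|\varphi(t)|\asymp(1+|t|)^{-\alpha}$ for some $\alpha>0$, then
\[
-\log R^*_{n,d}\asymp-\log R_{n,d}\asymp\sqrt{\log n}.
\]
\item If {\rm(A)} holds and $-\log|\varphi(t)|\asymp\min(t^2,|t|^\alpha)$ for some $\alpha\in(0,2)$, then
\[
-\log R^*_{n,d}\asymp-\log R_{n,d}\asymp\frac{\log n}{\log\log n}.
\]
\end{enumerate}
The upper bounds on $R_{n,d}$ hold for every $d$ and every noise distribution.
\end{theorem}

Theorems~\ref{th:rates} and~\ref{th:shell} do not identify the constants in the exponentials, nor the power of $\log\log n$ in \eqref{eq:lat}. We also make no claim about the cost of computing \eqref{eq:est}.

\subsection{Estimation of the coefficients and density deconvolution}
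Marcinkiewicz's theorem identifies the sorted absolute coefficients. Their minimax rate is logarithmic, however smooth the covariates are.

\begin{theorem}\label{th:coef}
Assume {\rm(B)} and $n\ge n_0$. For every $d$ and every noise distribution,
\[
\sup_{\beta_0\in\BB_d}\EE\,\ell(\widehat\beta_n,\beta_0)\le\frac{C(\log\log n)^4}{(\log n)^{3/2}}.
\]
For Gaussian noise, independent samples and $d\ge\log n$, every estimator has maximal risk at least $c(\log n)^{-3/2}$ for this loss.
\end{theorem}

Finally, the rates of Theorem~\ref{th:shell} carry over to the density $f_Z$ of $\mu_0$. The upper bound uses the kernel smoothing argument of \citet{BDD}.

\begin{proposition}\label{pr:dens}
The second claim of Theorem~\ref{th:shell} with $\alpha>1$, and the third claim, remain true for the estimation of $f_Z$ in sup-norm. The upper bounds are attained by convolving $\widehat\mu_n$ with a triangular kernel of suitable bandwidth.
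\end{proposition}

\section{Examples}\label{sec:ex}
Standardizing a variable multiplies its $m$-th cumulant by $\sigma^{-m}$ for $m\ge2$, so (A) and (B) can be checked before standardization.
\begin{enumerate}[label=(\alph*)]
\item By Lemma~\ref{lem:A}, every bounded distribution with an absolutely continuous component satisfies (A) and Cram\'er's condition. So does every non-Gaussian finite mixture of Gaussian densities.
\item The Gamma distribution with shape $s$ has cumulants $s(m-1)!$. The Laplace, logistic and uniform distributions are symmetric. After scaling, their even cumulants have modulus $2(m-1)!$ for the first and $2(m-1)!\,\zeta(m)$ for the other two. All four satisfy (A) and (B).
\item The cumulants of a Poisson distribution are all equal, so (B) holds.
\item For the Bernoulli distribution with parameter $p$ and $x=p/(1-p)$, the $m$-th cumulant is $(1-p)^mxA_{m-1}(-x)$ for $m\ge2$, where $A_{m-1}$ is the Eulerian polynomial. It has integer coefficients, and its extreme coefficients equal $1$. Its only possible rational root is therefore $-1$, which is a root only for odd $m$. If $p=r/s$ is rational, the cumulant is an integer multiple of $s^{-m}$. Hence (B) holds for all Bernoulli and binomial distributions with rational $p$.
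\end{enumerate}

\section{Proofs}\label{sec:proofs}
\subsection{Preparatory lemmas}
Fix $a\in(0,1]$ so small that the following hold. The function $\varphi$ is holomorphic near the strip $\{|\im z|\le a\}$, and $|\varphi(z)|\le e^{(\im z)^2}$ on it. The function $\psi=\log\varphi=\sum_{m\ge2}\kappa_m(iz)^m/m!$ is holomorphic near the disc $\{|z|\le a\}$, and $|\psi(z)|\le|z|^2$ on it. In particular, $|\kappa_m|a^m\le m!$. Under (B) we set $q=1$. When $\nu$ is symmetric, \emph{all vectors are taken to have non-negative entries}, which affects neither $\mu_\beta$ nor $\ell$.

We use two classical results. The first is a form of the two-constants theorem \citep[Section 4.3]{Ran}. Let $\Omega$ be an open disc or rectangle, $I\subset\Omega$ a closed segment and $\mathcal K\subset\Omega$ a compact set. There is $\theta\in(0,1)$ such that every bounded holomorphic $G$ on $\Omega$ satisfies
\begin{equation}\label{eq:tc}
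\sup_{\mathcal K}|G|\le\big(\sup_I|G|\big)^\theta\big(\sup_\Omega|G|\big)^{1-\theta}.
\end{equation}
The second is the Remez-type inequality of \citet[Theorem 1]{BE}, after an affine change of variable. Let $F(s)=\sum_{j\le J}a_je^{\lambda_js}$ with real $a_j,\lambda_j$. If $|F|\le B$ on $[s_0-w,s_0+w]$ outside a set of measure at most $w/2$, then
\begin{equation}\label{eq:remez}
|F(s_0)|\le Be^{CJ},
\end{equation}
with $C$ absolute. It is essential for us that $C$ does not depend on the $\lambda_j$.

For two vectors $u,u'$, a function $g$ and a level $U$, put
\[
\Delta[g]=\sum_jg(u_j)-\sum_jg(u'_j),\qquad\Delta_U[g]=\sum_{|u_j|>U}g(u_j)-\sum_{|u'_j|>U}g(u'_j).
\]
The effective number of terms of $u$ is $N(u)=\sum_j\min(u_j^2,1)$. For an integer $D\ge1$, we say that $u$ and $u'$ \emph{agree to order $D$} if
\[
|\kappa_m\Delta[z^m]|\le3^{-D}\rho^m\qquad\text{for }2\le m\le23qD.
\]
The same then holds for $\tau u$ and $\tau u'$, for every $\tau\in[0,1]$.

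The first lemma passes from characteristic functions to power sums.

\begin{lemma}\label{lem:cum}
There are $\theta,c_0\in(0,1)$, depending only on $\nu$ and $t_0$, with the following properties.
\begin{enumerate}
\item If $u,u'$ have entries in $[-1,1]$ and squared norms at most $K\ge1$, and $|\varphi_u-\varphi_{u'}|\le\delta$ on $[-t_0,t_0]$, then $|\kappa_m\Delta[z^m]|\le4e^{2K}(2/a)^mm!\,\delta^\theta$ for all $m\ge2$.
\item In the setting of Theorem~\ref{th:stab}, $T\beta$ and $T\beta'$ agree to order $D$ whenever $T\ge1$ and $D\log(2DT)\le c_0L$.
\end{enumerate}
\end{lemma}

The next lemma is the central step. If two vectors agree to an order well above their effective number of terms, then their large entries already agree among themselves. The bound involves neither the sizes of these entries nor their spacings.

\begin{lemma}\label{lem:sep}
Assume {\rm(A)} or {\rm(B)}. Let $1\le k\le D$ be integers, let $u,u'$ agree to order $D$, and let $N(u),N(u')\le k$. For every $U_0\ge3$ there is $U\in(U_0,U_0+1)$, different from all $|u_j|$ and $|u_j'|$, with the following property. If $b\in(0,1]$, $g$ is holomorphic near $\Sigma=\{|\re z|\ge U,\ |\im z|\le b\}$, and $|g(z)|\le|z|^D$ on $\Sigma$, then
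\[
|\Delta_U[g]|\le(C/b)^{2k}3^{-D}.
\]
\end{lemma}

Under (B), the small entries can be included as well. Call $g$ \emph{admissible} if it is holomorphic near $\{|\im z|\le a\}$, satisfies $|g(z)|\le|z|^2$ on that strip, and is even in case $\nu$ is symmetric.

\begin{lemma}\label{lem:lin}
Assume {\rm(B)}. For every $B\ge1$ there is $B'$, depending only on $B$ and $\nu$, such that the following holds. If $T\ge2$, $\|u\|,\|u'\|\le T$, and $u,u'$ agree to an order $D\ge B'T^{2/3}\log T$, then $|\Delta[g]|\le T^{-B}$ for every admissible $g$.
\end{lemma}

The following lemma compares products without taking the logarithm of $\varphi$, which may vanish.

\begin{lemma}\label{lem:prod}
Let $(w_j)$ and $(w'_j)$ be finite complex sequences bounded by $2$, with $\sum|w_j|\le K$ and $\sum|w'_j|\le K$. If $|\sum w_j^l-\sum(w'_j)^l|\le\eta$ for $l=1,\dots,M$, then
\[
\Big|\prod(1-w_j)-\prod(1-w'_j)\Big|\le2e^{3K}(\eta+2^{-M})^{1/2}.
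\]
\end{lemma}

We also need a crude smoothing inequality, and a pair of vectors for the lower bounds.

\begin{lemma}\label{lem:smooth}
For $\beta,\beta'\in\BB_d$ and $T\ge1$, we have $W_1(\mu_\beta,\mu_{\beta'})\le C/T+T^3\sup_{|t|\le T}|\varphi_\beta(t)-\varphi_{\beta'}(t)|$.
\end{lemma}

\begin{lemma}\label{lem:pair}
Let $k\ge1$ and $u=(1,\dots,k)$. There is $u'\in\RR^k$ with $\max_j|u'_j-j|=1/2$ such that $\Delta[z^m]=0$ for $1\le m<k$, and $|\Delta[z^m]|\ge4^{-k}k!\,(k-1/2)^{m-k}$ for $m\ge k$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:stab}}
By enlarging $C$ we may assume that $L$ is large. By conjugation it is enough to consider frequencies $t\ge0$.

\medskip\noindent\textbf{First claim.} We show that any two vectors $u,u'$ that agree to order $D$ satisfy
\begin{equation}\label{eq:key}
|\varphi_u(1)-\varphi_{u'}(1)|\le Ce^{-cD}.
\end{equation}
Let $k=\lfloor\eta D\rfloor$, where $\eta\le1/2$ is a small constant. We may assume that $D\ge1/\eta$. In the expressions $C^k$ below, $C$ does not depend on $\eta$.

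Suppose first that $N(u),N(u')\le k$, and take $U\in(3,4)$ from Lemma~\ref{lem:sep}. We split each product into its factors above and below the level $U$. On the strip $|\im z|\le a$ we have $|1-\varphi|\le4$. So Lemma~\ref{lem:sep} applies to $g=(1-\varphi)^l$ for $l\le D/2$, with $b=a$. Each vector has at most $k$ entries of modulus above $U$. Lemma~\ref{lem:prod}, with $w_j=1-\varphi(u_j)$ and $K=2k$, therefore gives
\begin{equation}\label{eq:outer}
\Big|\prod_{|u_j|>U}\varphi(u_j)-\prod_{|u'_j|>U}\varphi(u'_j)\Big|\le C^k2^{-D/4}.
\end{equation}
For the other factors, consider
\[
G(z)=\prod_{|u_j|<U}\varphi(u_jz)-\prod_{|u'_j|<U}\varphi(u'_jz),\qquad z\in\Omega=\{|\re z|<2,\ |\im z|<a/4\}.
\]
In each product the squared entries sum to at most $16k$, so $|G|\le2e^k$ on $\Omega$. For real $s$ with $|s|\le a/8$, both products have modulus at most $1$. Their difference is then bounded by that of their logarithms:
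\[
|G(s)|\le\sum_{m\ge2}\frac{|\kappa_m|}{m!}\Big(\frac a8\Big)^m\big|\Delta[z^m]-\Delta_U[z^m]\big|.
\]
By agreement and Lemma~\ref{lem:sep}, the terms with $m\le D$ sum to at most $C^k3^{-D}$. For $m>D$, the last factor is at most $2k4^m$, so these terms sum to at most $2k2^{-D}$. By \eqref{eq:tc}, $|G(1)|\le C^ke^{-cD}$. Together with \eqref{eq:outer}, this gives $|\varphi_u(1)-\varphi_{u'}(1)|\le C^ke^{-cD}$, and \eqref{eq:key} follows if $\eta$ is small enough.

Suppose now that $N(u)$ or $N(u')$ exceeds $k$. We show that both are then of order at least $k$. Choose $\tau\in(0,1)$ such that $v=\tau u$ and $v'=\tau u'$ satisfy $\max(N(v),N(v'))=k$. Apply Lemma~\ref{lem:sep} to $v,v'$ with $U_0=3$, and put
\[
\widetilde N(v)=\sum_{|v_j|<U}v_j^2+\#\{j:|v_j|>U\}.
\]
Then $N\le\widetilde N\le16N$. Since $\kappa_2=1$, we have, for the pair $v,v'$ and small $\eta$,
\[
|\widetilde N(v)-\widetilde N(v')|=\big|\Delta[z^2]-\Delta_U[z^2]+\Delta_U[1]\big|\le C^k3^{-D}\le1.
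\]
Hence $N(u)\ge N(v)\ge(k-1)/16$, and likewise for $u'$. Cram\'er's condition implies that $|\varphi(x)|\le e^{-c\min(x^2,1)}$ on $\RR$. Both $|\varphi_u(1)|$ and $|\varphi_{u'}(1)|$ are thus at most $e^{-c(k-1)/16}$. This completes the proof of \eqref{eq:key}.

Given $t$, let $T=\max(t,1)$ and $D=\lfloor c_0L/\log(2LT)\rfloor\le L$. If $D=0$, then \eqref{eq:extra} is trivial. Otherwise $t\beta$ and $t\beta'$ agree to order $D$ by Lemma~\ref{lem:cum}, and \eqref{eq:key} gives \eqref{eq:extra}. The bound on $W_1$ follows from Lemma~\ref{lem:smooth} with $\log T$ a small multiple of $\sqrt L$.

\medskip\noindent\textbf{Second claim.} Let $B$ be a large constant, to be fixed below, and let $B'$ be given by Lemma~\ref{lem:lin}. Put $T=c_1L^{3/2}/\log^3L$ and $D=\lceil B'T^{2/3}\log T\rceil$. If $c_1$ is small and $L$ is large, then $D\log(2DT)\le c_0L$. By Lemmas~\ref{lem:cum} and~\ref{lem:lin}, for $0\le t\le T$ the vectors $u=t\beta$ and $u'=t\beta'$ satisfy
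\begin{equation}\label{eq:adm}
|\Delta[g]|\le T^{-B}\qquad\text{for all admissible }g.
\end{equation}
Note that a holomorphic function that is bounded on the strip $|\im z|\le a$ and vanishes to second order at $0$ is bounded by $C|z|^2$ there.

To bound $\ell$, take $t=T$ and $\lambda=3\log T$. For $y\ge\lambda$, let
\[
g_y(z)=\frac{\cosh z-1}{\cosh z+\cosh y}.
\]
For $|\im z|\le1$ we have $\re\cosh z\ge\frac12\cosh(\re z)$. So $g_y/C$ is admissible, with $C$ independent of $y$. For real $x$ we have $0\le g_y(x)\le1$, $g_y(x)\le x^2e^{|x|-y}$ and $1-g_y(x)\le4e^{y-|x|}$. Consequently,
\[
\one_{|x|\ge y+\lambda}-x^2T^{-3}\le g_y(x)\le\one_{|x|>y-\lambda}+x^2T^{-3}.
\]
Summing over the entries and using \eqref{eq:adm}, we get
\[
\#\{j:|u_j|\ge y+\lambda\}\le\#\{j:|u'_j|>y-\lambda\}+C/T.
\]
The counts are integers, so the last term can be dropped when $L$ is large. If $|u|_{(j)}\ge2\lambda$, the choice $y=|u|_{(j)}-\lambda$ gives $|u'|_{(j)}\ge|u|_{(j)}-2\lambda$. Otherwise this inequality is trivial. By symmetry, $\ell(\beta,\beta')\le6T^{-1}\log T$, which is the stated bound.

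Now let $\nu$ be supported on $x_0+h\ZZ$, with $h$ maximal, and let $\Lambda=(2\pi/h)\ZZ$. At a point $x\in\Lambda$ we have $\varphi(x)=e^{ix_0x}$ and $\varphi'(x)=0$. The function $\chi(z)=1-\varphi(z)\varphi(-z)$ is $\Lambda$-periodic and positive on $\RR\setminus\Lambda$, and $\chi''(0)=2$. Hence $\chi(x)\ge c\operatorname{dist}(x,\Lambda)^2$ on $\RR$. To remove the phase of $\varphi$, put
\[
\vartheta(z)=\begin{cases}x_0\big(z-h^{-1}\sin(hz)\big)&\text{if $\nu$ is not symmetric,}\\ (2\pi x_0/h)\sin^2(hz/4)&\text{if $\nu$ is symmetric,}\end{cases}
\]
where in the symmetric case we take $x_0\in\{0,h/2\}$, as we may. In both cases, $e^{i\vartheta}=\varphi$ and $\vartheta'=0$ on $\Lambda$. The function $w=1-\varphi e^{-i\vartheta}$ is thus bounded on the strip and vanishes to second order on $\Lambda$. It follows that $|w|\le\min(2,C\chi)$ on $\RR$. The functions $\chi/C$, $\vartheta/C$ and $(w/C)^l$, $l\ge1$, are admissible.

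We have $|\varphi_u(1)|^2\le\exp(-\sum_j\chi(u_j))$, and $|\Delta[\chi]|\le1$ by \eqref{eq:adm}. If $\sum_j\chi(u_j)\ge8\log T+1$, then both $|\varphi_u(1)|$ and $|\varphi_{u'}(1)|$ are at most $T^{-4}$. Otherwise, both $\sum_j|w(u_j)|$ and $\sum_j|w(u'_j)|$ are at most $C\log T$. Since
\[
\varphi_u(1)=\exp\Big(i\sum_j\vartheta(u_j)\Big)\prod_j\big(1-w(u_j)\big),
\]
Lemma~\ref{lem:prod} and \eqref{eq:adm} give, for every integer $M\ge1$,
\[
|\varphi_u(1)-\varphi_{u'}(1)|\le CT^{-B}+T^C\big(C^MT^{-B}+2^{-M}\big)^{1/2},
\]
where $C$ does not depend on $B$. Take $M=\lceil C_1\log T\rceil$ with $C_1$ large, and then take $B$ large. In both cases we obtain $|\varphi_\beta(t)-\varphi_{\beta'}(t)|\le2T^{-4}$ for $|t|\le T$. Lemma~\ref{lem:smooth} gives $W_1(\mu_\beta,\mu_{\beta'})\le C/T$.

\medskip\noindent\textbf{Third claim.} Let $k=d$, and let $D$ be a constant multiple of $d$ for which the bound of Lemma~\ref{lem:sep}, with $b=1$, is less than $1$. Put $T=e^{c_0L/D}/(2D)$. It is enough to show that $W_1(\mu_\beta,\mu_{\beta'})\le8\sqrt d/T$, and this is trivial if $T<1$. If $T\ge1$, then $u=T\beta$ and $u'=T\beta'$ agree to order $D$. Apply Lemma~\ref{lem:sep} for $U_0=3,4,\dots$, with $g$ the indicator of either component of $\Sigma$. For each of the resulting levels $U$, the two vectors have equally many entries above $U$, and equally many below $-U$. The points $\pm U$ thus cut $\RR$ into intervals of length at most $8$, each of which contains equally many entries of $u$ and $u'$. After a permutation, $|\beta_j-\beta'_j|\le8/T$ for all $j$, and so $W_1(\mu_\beta,\mu_{\beta'})\le\|\beta-\beta'\|\le8\sqrt d/T$.\done

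\subsection{Proof of Theorem~\ref{th:rates}}\label{sec:prates}
\noindent\textbf{Upper bounds.} We first check that
\begin{equation}\label{eq:emp}
\EE\sup_{|s|\le1}|\widehat\varphi''(s)-\varphi''(s)|\le Cn^{-1/2}.
\end{equation}
Omitting the centring changes $\widehat\varphi''(s)$ by at most $C|\bar\xi|(1+n^{-1}\sum_i\xi_i^2)$, whose expectation is at most $Cn^{-1/2}$. What remains is an average $G(s)$ of centred i.i.d.\ terms. We bound it by $|G(0)|+\int_{-1}^1|G'|$ and use the variances, which gives \eqref{eq:emp}.

Both $\widehat\nu$ and $\nu$ are centred, so $|\widehat\varphi(s)-\varphi(s)|\le s^2\sup_{[-1,1]}|\widehat\varphi''-\varphi''|$ for $|s|\le1$. Hence, for $|t|\le1$ and $\beta\in\BB_d$,
\[
\Big|\prod_j\widehat\varphi(\beta_jt)-\varphi_\beta(t)\Big|\le\sum_j|\widehat\varphi(\beta_jt)-\varphi(\beta_jt)|\le\sup_{[-1,1]}|\widehat\varphi''-\varphi''|.
\]
Also, $\EE|\widehat\varphi^Y(t)-\varphi^\epsilon(t)\varphi_{\beta_0}(t)|^2\le1/n$. Compare the criterion \eqref{eq:est} at $\widehat\beta_n$ and at $\beta_0$, and use $|\varphi^\epsilon|\ge1/2$. The triangle inequality shows that $H=\varphi_{\widehat\beta_n}-\varphi_{\beta_0}$ satisfies $\EE\|H\|_{L^2[-t_0,t_0]}\le Cn^{-1/2}$. As $H$ is $2$-Lipschitz and vanishes at $0$, we have $\sup_{[-t_0,t_0]}|H|^3\le16\|H\|^2_{L^2[-t_0,t_0]}$. By Markov's inequality, outside an event of probability at most $Cn^{-1/6}$,
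\begin{equation}\label{eq:event}
\sup_{|t|\le t_0}|\varphi_{\widehat\beta_n}(t)-\varphi_{\beta_0}(t)|\le e^{-L},\qquad L=\tfrac16\log n.
\end{equation}

Next, couple $\widehat\nu$ and $\nu$ optimally for $W_2$, independently in each coordinate. The differences are centred, so $W_1(\widehat\mu_n,\mu_{\widehat\beta_n})\le\|\widehat\beta_n\|W_2(\widehat\nu,\nu)$. Centring the empirical distribution does not increase its $W_2$-distance to $\nu$. Since $\nu$ has a finite fifth moment, $\EE W_2^2(\widehat\nu,\nu)\le Cn^{-1/2}$ by \citet[Theorem 1]{FG}. Finally, $W_1(\mu_{\widehat\beta_n},\mu_0)\le2$ always. Therefore
\begin{equation}\label{eq:risk}
R_{n,d}\le\omega+Cn^{-1/6},
\end{equation}
where $\omega$ is any deterministic bound on $W_1(\mu_{\widehat\beta_n},\mu_0)$ that is valid under \eqref{eq:event}. The second claim of Theorem~\ref{th:stab} now gives the upper bound in \eqref{eq:lat}.

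Let $L'=\sqrt L$ under Cram\'er's condition, and $L'=\log L$ in the lattice case. By Theorem~\ref{th:stab}, we can take $\omega=C\min(e^{-cL'},d^{3/2}e^{-cL/d})$. Fix a large constant $C_2$. If $L/d\le C_2L'$, we use the first term. Otherwise $d^{3/2}\le L^{3/2}\le e^{cL/(2d)}$, and we use the second. In both cases $\omega\le Ce^{-c(L/d+L')}$ with a smaller $c$, which gives the remaining upper bounds.

\medskip\noindent\textbf{Lower bounds.} Let $1\le k\le d$, and take $u,u'$ from Lemma~\ref{lem:pair}. Put $v=u/(k+1)$ and $v'=u'/(k+1)$, whose entries lie in $(0,1)$. For a small constant $c_2\le1/2$, let
\[
b=c_2n^{-1/k}k^{-1/\gamma},\qquad\beta=bv,\qquad\beta'=bv',
\]
padded with zeros. Both vectors have norm at most $1/2$. The variables $Z=\beta^\top X$ and $Z'=\beta'^\top X$ have the same first $k-1$ cumulants, and hence the same first $k-1$ moments. From $\EE e^{\pm aZ/b}\le e^k$ we get $\EE|Z|^k\le2k!(eb/a)^k$, and likewise for $Z'$. Taylor's formula with integral remainder gives
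\[
\int\big|\EE f_\epsilon(y-Z)-\EE f_\epsilon(y-Z')\big|dy\le\frac{\|f_\epsilon^{(k)}\|_{L^1}}{k!}\big(\EE|Z|^k+\EE|Z'|^k\big)\le4(Cbk^{1/\gamma})^k\le\frac1n,
\]
if $c_2$ is small. The sample $\mathcal X_n$ has the same distribution under both parameters and is independent of $\mathcal Y_n$. So the two distributions of the data are within $1/2$ in total variation. By Le Cam's two-point inequality, for any loss that is a pseudo-metric, the minimax risk is at least a quarter of the distance between the two targets. To bound that distance from below, we use
\begin{equation}\label{eq:dual}
|t|\,W_1(\mu_\beta,\mu_{\beta'})\ge|\varphi_\beta(t)-\varphi_{\beta'}(t)|.
\end{equation}

Under (A), there is $m\in[k,k+2q]$ with $|\kappa_m|\ge\rho^mm!$. By Lemma~\ref{lem:pair}, the $m$-th power sums of $v$ and $v'$ differ by at least $e^{-Ck}$. The first claim of Lemma~\ref{lem:cum}, with $K=k$, then shows that
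\begin{equation}\label{eq:gap}
|\varphi_v(t_*)-\varphi_{v'}(t_*)|\ge e^{-Ck}\qquad\text{for some }|t_*|\le1.
\end{equation}
By \eqref{eq:dual} at $t=t_*/b$, we get $R^*_{n,d}\ge be^{-Ck}/4$. Enlarging $C$, this gives $R^*_{n,d}\ge e^{-Ck}n^{-1/k}$. The choice $k=\min(d,\lceil\sqrt{\log n}\rceil)$ proves the first claim.

In the lattice case, let $h$ be the maximal span, $s=b/(k+1)$ and $t=2\pi/(hs)$. Then $|\varphi_\beta(t)|=1$. One entry of $u'$ is a half-integer, so $|\varphi_{\beta'}(t)|\le|\varphi(\pi/h)|<1$. By \eqref{eq:dual},
\[
R^*_{n,d}\ge cs\ge cn^{-1/k}k^{-1-1/\gamma}.
\]
The choice $k=\min(d,\lfloor\log n\rfloor)$ gives both lower bounds of the second claim.\done

\subsection{Proof of Theorem~\ref{th:shell}}
The proof of \eqref{eq:event} and \eqref{eq:risk} applies to $\Sh_d$ without change. This gives the upper bounds in the first two claims. For the third, the function $x\mapsto\min(x,x^{\alpha/2})$ is subadditive on $[0,\infty)$, so
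\begin{equation}\label{eq:decay}
|\varphi_\beta(t)|\le\exp\{-c\min(t^2,|t|^\alpha)\}\qquad\text{for }\beta\in\Sh_d.
\end{equation}
Use \eqref{eq:decay} for $|t|>L^{1/\alpha}$ and \eqref{eq:extra} for the other $t$. Under \eqref{eq:event}, we obtain $\sup_\RR|\varphi_{\widehat\beta_n}-\varphi_{\beta_0}|\le\eta$ with $\eta=Ce^{-cL/\log L}$. Lemma~\ref{lem:smooth} with $T=\eta^{-1/4}$ allows $\omega=C\eta^{1/4}$ in \eqref{eq:risk}.

For the lower bounds, take the pair $\beta,\beta'$ of Section~\ref{sec:prates} with $\gamma=2$ and $k\le d-1$, and append the same entry $r\in[1/2,3/4]$ to both vectors. The new vectors lie in $\Sh_d$. The total variation distance between the distributions of the data does not increase, and both characteristic functions are multiplied by $\varphi(rt)$.

For the first claim, take $k=\lfloor\log n\rfloor-1$, and let $r$ be an integer multiple of $s$. Then $|\varphi(rt)|=1$ at $t=2\pi/(hs)$, and the previous bound is unchanged. For the other two claims take $r=1/2$. By \eqref{eq:dual} and \eqref{eq:gap}, the $W_1$-distance between the two targets is at least
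\[
be^{-Ck}\,|\varphi(t_*/(2b))|.
\]
In the second claim, this is at least $cb^{1+\alpha}e^{-Ck}$, and we take $k=\lceil\sqrt{\log n}\rceil$. In the third, take $k=\lceil C_3\log n/\log\log n\rceil$, with $C_3$ so large that $n^{1/k}\le k^{1/\alpha-1/2}$. Then $b^{-\alpha}\le Ck$, so the distance is at least $e^{-Ck}$.\done

\subsection{Proof of Theorem~\ref{th:coef}}
The upper bound follows from \eqref{eq:event}, the second claim of Theorem~\ref{th:stab}, and the bound $\ell\le1$ on $\BB_d$. For the lower bound, use the pair of Section~\ref{sec:prates} with $\gamma=2$ and $k=\lfloor\log n\rfloor$. The entries of $u$ and $u'$ are positive and in the same order, so $\ell(\beta,\beta')=b/(2k+2)\ge c(\log n)^{-3/2}$.\done

\subsection{Proof of Proposition~\ref{pr:dens}}
Under the assumptions of the second claim, $|\varphi(t)|\le(1+ct^2)^{-\alpha/2}$ for a small $c$. Hence $|\varphi_\beta(t)|\le(1+ct^2/4)^{-\alpha/2}$ on $\Sh_d$. Under those of the third claim we have \eqref{eq:decay}. In both cases, $\int(1+|t|^s)|\varphi_\beta(t)|dt\le C$ for some $s\in(0,1]$. So the $\mu_\beta$, $\beta\in\Sh_d$, have densities $f_\beta$ that are uniformly $s$-H\"older. With the triangular kernel $K_h$ of bandwidth $h$,
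\[
\|\widehat\mu_n*K_h-f_Z\|_\infty\le h^{-2}W_1(\widehat\mu_n,\mu_0)+Ch^s.
\]
Let $\bar R$ be the upper bound on $R_{n,d}$ from Theorem~\ref{th:shell}. The choice $h=\bar R^{1/3}$ gives a risk of at most $C\bar R^{s/3}$.

Conversely, $W_1(\mu_\beta,\mu_{\beta'})\le\int|x||f_\beta-f_{\beta'}|\le T^2\|f_\beta-f_{\beta'}\|_\infty+2/T$ for all $T>0$. So $\|f_\beta-f_{\beta'}\|_\infty\ge cW_1(\mu_\beta,\mu_{\beta'})^3$, and the pairs used for Theorem~\ref{th:shell} give the lower bounds.\done

\subsection{Proof of the lemmas}
\subsubsection{Proof of Lemma~\ref{lem:A}}
The functions $H_\pm(z)=\varphi(z)\varphi(-z)^{\pm1}$ are meromorphic of order less than $3$. Near $0$, $\log H_+$ and $\log H_-$ are twice the even and the odd part of $\psi$. If one of the two functions has neither zeros nor poles, its logarithm is a polynomial of degree at most $2$, by Hadamard's theorem. For $H_+$, Cram\'er's decomposition theorem would then make $\nu$ Gaussian, which is excluded. For $H_-$, the polynomial is odd and $\kappa_1=0$, so it vanishes and $\nu$ is symmetric.

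It remains to treat a function $H=H_\pm$ that has a zero or a pole. Let $z_1,\dots,z_l$ be its zeros and poles of least modulus $r$, with signed orders $n_1,\dots,n_l$. The function $H'/H-\sum_in_i/(z-z_i)$ is holomorphic in a disc of radius larger than $r$. So the coefficient of $z^m$ in $\log H$ is
\[
-\frac1{mr^m}\Big(\sum_{i=1}^ln_i(r/z_i)^m+o(1)\Big).
\]
The Vandermonde matrix of the points $r/z_i$ is invertible, and the norm of the vector $(n_i(r/z_i)^m)_i$ does not depend on $m$. Therefore the sum has modulus at least $c$ for one of any $l$ consecutive values of $m$. If $m$ is large, this value satisfies $|\kappa_m|\ge c(m-1)!\,r^{-m}$, and it is even for $H_+$ and odd for $H_-$. This is (A), with $q$ large and $\rho$ small. Finally, the characteristic function of a sub-Gaussian distribution is entire of order at most $2$.\done

\subsubsection{Proof of Lemma~\ref{lem:cum}}
Let $G(z)=\sum_j\psi(u_jz)-\sum_j\psi(u'_jz)$, so that $|G|\le2K$ on $\{|z|<a\}$. Let $I$ be the real segment $|t|\le\min(t_0,a/2)$. On $I$ we have $|\varphi_{u'}|\ge e^{-K}$, and hence $|e^G-1|\le e^K\delta$. If $e^K\delta\le1/2$, then by continuity and $G(0)=0$, the function $G$ is the principal logarithm of $e^G$ on $I$, and $|G|\le2e^K\delta$ there. Otherwise $|G|\le2K\le4Ke^K\delta$. In both cases, \eqref{eq:tc} gives $|G|\le4e^{2K}\delta^\theta$ on $\{|z|\le a/2\}$. Cauchy's estimates prove the first claim.

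With $K=1$, we get $|\kappa_m\Delta[z^m]|\le(CmT)^me^{-\theta L}$ for the pair $T\beta,T\beta'$. For $m\le23qD$, the logarithm of $3^D(CmT/\rho)^m$ is at most a constant times $D\log(2DT)$. The second claim follows.\done

\subsubsection{Proof of Lemma~\ref{lem:sep}}
Let $x_1,\dots,x_J$ be the entries of $u$ and $u'$ of modulus larger than $1$. Put $\sigma_j=1$ if $x_j$ comes from $u$, and $\sigma_j=-1$ otherwise. We have $J\le2k$, and we may assume that $J\ge1$.

\emph{Step 1: filling the gaps left by small cumulants.} We claim that
\begin{equation}\label{eq:window}
\Big|\sum_j\sigma_jx_j^m\Big|\le C^k\qquad\text{for all integers }m\in[11qD,13qD].
\end{equation}
Call an integer $m\in[2,23qD]$ good if $|\kappa_m|\ge\rho^m$. For a good $m$ we have $|\Delta[z^m]|\le1$, and the entries of modulus at most $1$ contribute at most $2k$ to $\Delta[z^m]$. So the function $F(s)=\sum_j\sigma_j|x_j|^s$ is bounded by $2k+1$ at the good even integers. These cut an interval containing $[3qD,21qD]$ into gaps of length at most $2q$.

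Let $B=2k+2$. Each of $F-B$ and $F+B$ is a non-zero real exponential sum with at most $J+1$ terms, and so has at most $J$ real zeros. A gap in which $|F|$ exceeds $B$ contains two of these zeros. There are thus at most $J$ such gaps, and their total length is at most $4qk$. By \eqref{eq:remez} with $w=8qk$, we get $|F|\le C^k$ on $[11qD,13qD]$. This proves \eqref{eq:window} for even $m$. If $\nu$ is symmetric, the $x_j$ are positive and odd $m$ are covered too. If not, apply the same argument to $\sum_j\sigma_j\operatorname{sign}(x_j)|x_j|^s$ and the good odd integers.

\emph{Step 2: a bound on a Cauchy transform.} Let $M=13qD$ and
\[
S(z)=\sum_j\frac{\sigma_jx_j^{M+1}}{z-x_j},\qquad Q(y)=\prod_j\Big(y-\frac1{x_j}\Big).
\]
The absolute coefficients of $Q$ sum to at most $2^J$. So for $|\zeta|\le1$ we can write
\[
\frac{Q(\zeta)-Q(y)}{\zeta-y}=\sum_{i=0}^{J-1}r_i(\zeta)y^i,\qquad|r_i(\zeta)|\le2^J.
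\]
Set $\zeta=1/z$ and $y=1/x_j$, multiply by $\sigma_jx_j^M$, and sum over $j$. Since $Q(1/x_j)=0$, this gives
\[
-zQ(1/z)S(z)=\sum_{i=0}^{J-1}r_i(1/z)\sum_j\sigma_jx_j^{M-i}.
\]
As $J\le2D$, all the exponents $M-i$ are covered by \eqref{eq:window}. Hence
\begin{equation}\label{eq:QS}
|Q(1/z)S(z)|\le C^k\qquad\text{for }|z|\ge1.
\end{equation}

\emph{Step 3: the choice of $U$.} The function $\log^+(1/|x|)$ has integral $2$ over $\RR$. By averaging, there is $U\in(U_0,U_0+1)$ such that
\[
\prod_j\min\big(1,\big|U-|x_j|\big|\big)\ge e^{-2J}.
\]
Let $z\in\partial\Sigma$. Either $|\im z|=b$ or $|\re z|=U$, so $\min(1,|z-x_j|)\ge b\min(1,|U-|x_j||)$. From $|x_j|\le|z|+|z-x_j|$ and $|z|\ge1$, we also get
\[
\Big|\frac1z-\frac1{x_j}\Big|\ge\frac{\min(1,|z-x_j|)}{2|z|^2}.
\]
Thus $|Q(1/z)|\ge(b/(2e^2))^J|z|^{-2J}$, and \eqref{eq:QS} yields $|S(z)|\le(C/b)^{2k}|z|^{4D}$ on $\partial\Sigma$. The function $g(z)z^{-M-1}S(z)$ is $O(|z|^{-2})$ at infinity in $\Sigma$. By the residue theorem,
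\[
|\Delta_U[g]|=\Big|\frac1{2\pi i}\int_{\partial\Sigma}g(z)z^{-M-1}S(z)\,dz\Big|\le(C/b)^{2k}\int_{\partial\Sigma}|z|^{5D-M-1}|dz|.
\]
Since $5D-M-1\le-D-2$ and $|z|\ge3$ on $\partial\Sigma$, the last integral is at most $2\cdot3^{-D}$.\done

\subsubsection{Proof of Lemma~\ref{lem:lin}}
Let $R=T^{2/3}$, $k=\lceil R\rceil$, $v=u/R$ and $v'=u'/R$. Then $N(v)\le\|v\|^2\le R$, and likewise for $v'$. These vectors agree to order $D$, and $D\ge k$ if $B'$ is large. In this proof, $\Delta$ refers to $v,v'$, so we have to bound $\Delta[g_R]$ with $g_R(z)=g(Rz)$. Take $U\in(3,4)$ from Lemma~\ref{lem:sep}. With $b=a/R$, that lemma gives
\begin{equation}\label{eq:lin1}
|\Delta_U[g_R]|\le R^2(CR)^{2k}3^{-D}.
\end{equation}
With $b=1$, and together with (B), it also gives $|\Delta[z^m]-\Delta_U[z^m]|\le C^k3^{-D}$ for $2\le m\le D$. If $\nu$ is symmetric, this is for even $m$ only.

The function $g_R(z)/z^2$ is holomorphic and bounded by $R^2$ on $\{|\im z|\le a/R\}$. Expand it on $[-4,4]$ in the Chebyshev polynomials $\mathsf T_l(z/4)$. In the variable $z/4$, the strip contains the Bernstein ellipse with parameter $r=1+a/(4R)$. So the $l$-th coefficient is at most $2R^2r^{-l}$ in modulus \citep[Theorem 8.1]{Tre}. Let $P$ be the truncation at degree $D-2$, which is even if $g$ is even. Then
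\[
|g_R(x)-x^2P(x)|\le CR^3e^{-cD/R}x^2\qquad\text{on }[-4,4].
\]
The absolute monomial coefficients of $\mathsf T_l(z/4)$ sum to $|\mathsf T_l(i/4)|\le(3/2)^l$. Those of $P$ therefore sum to at most $CR^2(3/2)^D$. Summing over the entries of modulus below $U$, we obtain
\begin{equation}\label{eq:lin2}
|\Delta[g_R]-\Delta_U[g_R]|\le R^2C^k2^{-D}+CR^4e^{-cD/R}.
\end{equation}
If $D\ge B'R\log T$ with $B'$ large, the right-hand sides of \eqref{eq:lin1} and \eqref{eq:lin2} sum to at most $T^{-B}$.\done

\subsubsection{Proof of Lemma~\ref{lem:prod}}
Let $G(s)=\prod(1-sw_j)-\prod(1-sw'_j)$. Each product has modulus at most $e^{K|s|}$. For $|s|\le1/4$, the power series of the two logarithms differ by at most
\[
\sum_{l\le M}4^{-l}\eta+\sum_{l>M}4^{-l}2^lK\le\eta+K2^{-M}.
\]
Hence $|G|\le e^{K/4}(\eta+K2^{-M})$ on $|s|=1/4$. Also $|G|\le2e^{4K}$ on $|s|=4$. By Hadamard's three-circle theorem, $|G(1)|$ is at most the geometric mean of these two bounds.\done

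\subsubsection{Proof of Lemma~\ref{lem:smooth}}
Let $V$ have a density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. Adding an independent copy of $V/T$ moves each of $\mu_\beta,\mu_{\beta'}$ by at most $C/T$ in $W_1$. Let $f,f'$ be the resulting densities, and let $\eta$ be the supremum in the statement. By Fourier inversion, $\|f-f'\|_\infty\le T\eta/\pi$. The $W_1$-distance between $f$ and $f'$ is at most $\int|x||f-f'|$. The range $|x|\le T$ contributes at most $T^3\eta$. The range $|x|>T$ contributes at most $C/T$, because the second moments are bounded.\done

\subsubsection{Proof of Lemma~\ref{lem:pair}}
Let $P(x)=\prod_{j\le k}(x-j)$. Let $x_*$ minimize $|P|$ over the points $\frac12,\frac32,\dots,k+\frac12$, and put $\lambda=P(x_*)$. The $i$-th nearest integer to $x_*$ is at distance at least $i/4$, so $|\lambda|\ge4^{-k}k!$. For $0\le\tau<1$, the polynomial $P-\tau\lambda$ alternates in sign at these $k+1$ points. It thus has a root in each interval $(j-\frac12,j+\frac12)$. Letting $\tau\to1$, we find that $P-\lambda=\prod_j(x-u'_j)$ with $|u'_j-j|\le1/2$. One of these roots is $x_*$, so equality holds for some $j$.

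Write the two polynomials $P$ and $P-\lambda$ as $P_1$ and $P_1-|\lambda|$, in the appropriate order. For large $x$, and with a sign that does not depend on $m$,
\[
-\log\Big(1-\frac{|\lambda|}{P_1(x)}\Big)=\pm\sum_{m\ge1}\frac{\Delta[z^m]}{m}\,x^{-m}.
\]
The roots of $P_1$ are positive, and the largest is at least $k-1/2$. So the expansion of $1/P_1$ in powers of $1/x$ starts at $x^{-k}$, and for $m\ge k$ its coefficient of $x^{-m}$ is at least $(k-1/2)^{m-k}$. All terms in the series of the logarithm have non-negative coefficients, and the lemma follows.\done

\end{document}
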